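# On Low Density Directed Steiner Trees: A Depth-First Proof of the Zosin–Khuller Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum density directed Steiner tree problem, we seek a tree directed away from a given root that minimizes the ratio of its weight to the number of terminals it reaches. Suppose that the terminals have no outgoing edges and that the other vertices form a tree of depth $D$ directed away from the root. Zosin and Khuller showed how to find, deterministically, a tree whose density is at most $D+1$ times the value of the natural flow LP. We give a short proof of this theorem. The algorithm is a depth-first search with one pruning test, and the LP is needed only in the analysis. For general directed graphs with $k$ terminals, we also simplify their example of an $\Omega(\sqrt{k})$ integrality gap, and show that the gap of this LP is at most $2\sqrt{k}$.

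## 1 Introduction

An instance of the directed Steiner tree problem consists of a directed graph $G=(V,E)$ with weights $w(e)\ge 0$, a root $r$, and a set $S\subseteq V\setminus\{r\}$ of $k\ge1$ terminals, all reachable from $r$. We want a lightest tree, directed away from $r$, that contains $S$. The usual approach is to buy trees of low *density* (weight per terminal reached) until no terminal is left.

Call an instance *tree-like of depth $D$* if no edge leaves a terminal and $G-S$ is a tree of depth $D$ directed away from $r$. Any number of edges, of any weights, may enter a terminal. The group Steiner problem on a tree is of this form. Zosin and Khuller [13] proved that on tree-like instances one can deterministically find a tree of density at most $(D+1)z^*$, where $z^*$ is the value of a flow relaxation. They also showed that on general graphs this relaxation has an integrality gap of $\Omega(\sqrt{k})$.

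We know three ways to obtain a bound proportional to the depth.

- The proof in [13] solves one LP per edge to obtain a strictly optimal dual solution. It then grows and prunes a tree inside the tight edges, and perturbs the dual solution to show that the tree cannot vanish.
- The randomized rounding of Garg, Konjevod and Ravi [8] gives a factor $O(D)$. It needs a correlation or second moment estimate, and a further argument to remove the randomness [3]. This method is still used in recent work [6, 9].
- The recursive greedy algorithm of Chekuri, Even and Kortsarz [5] avoids LPs. It is compared with the integral optimum, and it reduces the height and the degrees of the tree in order to run in polynomial time.

For group Steiner trees in general graphs, better ratios than those of [13] are now known [1, 6, 9]. Our subject is the proof of the $(D+1)$ bound.

The idea is to fix a price $\lambda$ and let each terminal offer $\lambda$ to every edge above it. We search the graph depth-first. When we back out of an edge that the terminals below it cannot pay for, we cut it off and release those terminals. A surviving terminal pays for at most $D+1$ edges, which bounds the density. If no terminal survives, then every path from the root to a terminal contains an edge whose cutting released that terminal, and this forces $z^*>\lambda$. So it is enough to take $\lambda=z^*$.

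Growing a tree and deleting the edges that serve too few terminals is the idea of Algorithm GOODTREE in [13]. Our observation is that, with a fixed price and a depth-first order, the deletions themselves certify a lower bound on the LP. No dual solution has to be computed or perturbed. Letting later branches compete only for terminals not yet reached is familiar from recursive greedy algorithms [2, 5], and our test resembles the pruning used for prize-collecting Steiner trees [10].

Section 4 treats the integrality gap. There the simplification is more modest: we keep the five levels of the example in [13], but index the vertices by words instead of subsets. We also prove a matching upper bound.

## 2 Directed Steiner Tree Algorithm

From now on a *tree* is a subgraph of $G$ that contains $r$ and is a tree directed away from $r$. A tree $T$ with $p\ge1$ terminals has density $w(T)/p$. Let $d_{OPT}$ be the minimum density, let $C_{OPT}$ be the minimum weight of a tree containing $S$, and let $H_k=\sum_{j=1}^k 1/j$. The following reduction is the standard one from set cover.

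**LEMMA 2.1.** *Suppose that, for every nonempty set of remaining terminals, we can find a tree whose density with respect to that set is within a factor $\alpha$ of the minimum. Then we can find a tree of weight at most $\alpha H_k C_{OPT}$ containing $S$.*

*Proof.* Buy such trees until all terminals are reached, and divide the weight of each tree equally among the terminals it reaches first. While $j$ terminals remain, the minimum density is at most $C_{OPT}/j$. So the $j$-th terminal from the end is charged at most $\alpha C_{OPT}/j$. The union of the trees bought contains the required tree. ∎

## 3 Finding Low Density Trees in Tree-like Graphs

We use the unit-flow LP of [13] in its path form. There is a variable $f_P\ge0$ for each simple path $P$ from $r$ to a terminal, and a capacity $x_e\ge 0$ for each edge. Write $f_i(e)$ for the sum of $f_P$ over the paths that contain $e$ and end at terminal $i$.

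$$
\begin{array}{rl}
z^*=\min & \sum_{e} w(e)\,x_e\\[2pt]
& f_i(e)\le x_e \qquad \text{for all } e\in E,\ i\in S,\\[2pt]
& \sum_P f_P=1 .
\end{array}
$$

Since the total flow is 1, adding the constraints $x_e\le1$ would change nothing. A tree with $p$ terminals gives a feasible solution: put capacity $1/p$ on its edges and send $1/p$ to each of its terminals. Hence $z^*\le d_{OPT}$.

For the rest of this section the instance is tree-like of depth $D$.

> **Algorithm PRUNE($\lambda$)**
>
> *Input:* A tree-like instance and a price $\lambda\ge0$.
>
> Start with $T=\{r\}$. Call VISIT($e$) for each edge $e$ leaving $r$, in any order. Output $T$.
>
> **VISIT($e$)**, where $e=(u,v)$:
>
> 1. If $v$ is a terminal that is currently in $T$, return. Otherwise add $e$ to $T$.
> 2. Call VISIT($e'$) for each edge $e'$ leaving $v$.
> 3. Let $N(e)$ be the set of terminals that $T$ now reaches through $e$. If $w(e)>\lambda|N(e)|$, then *cut* $e$, that is, delete $e$ and everything below it from $T$.

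Every edge is visited exactly once, so $N(e)$ is set at most once. The subgraph $T$ is always a tree. A terminal that has been deleted may enter $T$ again through another edge.

**LEMMA 3.1.** *If the output $T$ has depth $h$ and contains $p$ terminals, then $w(T)\le\lambda hp$.*

*Proof.* Each edge $e$ of the output passed the test in Step 3, and the part of $T$ below $e$ has not changed since. Each terminal of the output lies below at most $h$ edges. Therefore

$$w(T)\le\lambda\sum_{e\in T}|N(e)|\le\lambda hp. \qquad ∎$$

**LEMMA 3.2.** *If the output contains no terminal, then $z^*>\lambda$.*

*Proof.* We first show that every path $P$ from $r$ to a terminal $i$ contains a cut edge $e$ with $i\in N(e)$.

Consider the moment when Step 1 examines the last edge of $P$. The calls in progress are exactly those for the edges of $P$, and after this step $i$ is in $T$, whether or not it was there before. Since $i$ is not in the output, it is deleted later. Let $e$ be the edge whose cutting next deletes it, so that $i\in N(e)$. The path to $i$ in $T$ does not change before that deletion, so $e$ was already in $T$ at the moment considered. Thus VISIT($e$) had begun but had not finished, and $e$ lies on $P$.

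Now let $(x,f)$ be an optimal LP solution. By what we have just shown,

$$1=\sum_P f_P\le\sum_{e\text{ cut}}\ \sum_{i\in N(e)}f_i(e)\le\sum_{e\text{ cut}}|N(e)|\,x_e .$$

In particular some cut edge has $x_e>0$. Every cut edge has $w(e)>\lambda|N(e)|$, so

$$z^*\ge\sum_{e\text{ cut}}w(e)\,x_e>\lambda\sum_{e\text{ cut}}|N(e)|\,x_e\ge\lambda. \qquad ∎$$

**THEOREM 3.1** (Zosin and Khuller [13]). *On a tree-like instance of depth $D$, a tree of density at most $(D+1)z^*\le(D+1)\,d_{OPT}$ can be found deterministically in polynomial time.*

*Proof.* The LP has at most $|E|$ path variables, so $z^*$ can be computed in polynomial time. Run PRUNE($z^*$). The output contains a terminal by Lemma 3.2. Its depth is at most $D+1$, so its density is at most $(D+1)z^*$ by Lemma 3.1. ∎

**Remark:** The LP need not be solved at all. Let

$$\Lambda=\{0\}\cup\{w(e)/j : e\in E,\ 1\le j\le k\}.$$

Every test in Step 3 has the same outcome for $z^*$ as for the largest member of $\Lambda$ that does not exceed $z^*$. So we may run PRUNE for each price in $\Lambda$ and, among the outputs that contain a terminal, keep one of least density. If $T$ is kept on a stack, each run takes $O(|E|)$ operations.

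The application to group Steiner trees follows as in [13], except that we use the later embedding of [7]. In this problem we are given an undirected graph with $n$ vertices, a root and $k$ groups of vertices. We want a lightest connected subgraph that contains the root and meets every group. Below, logarithms are taken to be at least 1.

**THEOREM 3.2.** *The group Steiner tree problem has a deterministic $(D+1)H_k$-approximation algorithm on trees of depth $D$. On graphs with minimum distance 1 and diameter $\delta$, it has a randomized algorithm with expected ratio $O(\log n\log k\log\delta)$.*

*Proof.* On a tree, direct the edges away from the root. Add one terminal for each group, with an edge of weight 0 from every member of the group. This instance is tree-like of depth $D$, and it stays so as terminals are removed. Apply Theorem 3.1 and Lemma 2.1.

For a general graph we use the theorem of Fakcharoenphol, Rao and Talwar [7]. It samples, in polynomial time, a weighted tree of depth $O(\log\delta)$ whose leaves are the vertices of the graph. No distance shrinks, and each distance grows by a factor $O(\log n)$ in expectation. The expected optimum on this tree is therefore $O(\log n)$ times the original optimum. Move the root of the tree to $r$, which at most doubles its depth, and apply the first part. Finally, list the original vertices of the solution in depth-first order and join consecutive ones by shortest paths in the graph. This at most doubles the weight. ∎

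## 4 Integrality Gap

We now drop the assumption that the instance is tree-like. Fix an integer $q\ge1$, and call the elements of $[q]^q$ *words*. The graph has a root $r$, three vertices $a_u,b_u,c_u$ for each word $u$, and $q^2$ terminals $(i,j)\in[q]\times[q]$. Its edges form four levels:

1. $r\to a_u$ for every word $u$, of weight $q$;
2. $a_u\to b_v$ whenever $u$ and $v$ differ in at most one position, of weight $0$;
3. $b_v\to c_v$ for every word $v$, of weight $1$;
4. $c_v\to(i,v_i)$ for every word $v$ and position $i$, of weight $0$.

The layout is that of [13], and the charging in Lemma 4.2 is the one isolated by Li and Laekhanukit [11], who also obtain a gap polynomial in $|V|$. Using words removes the binomial coefficients and the case analysis of [13]. A similar passage from subsets to words occurs in coded caching [12].

**LEMMA 4.1.** *In this graph $z^*\le 2/q$.*

*Proof.* Let $\epsilon=q^{-q-2}$. For every word $u$ and terminal $(i,j)$, let $v$ be $u$ with its $i$-th letter set to $j$, and send $\epsilon$ along

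$$r\to a_u\to b_v\to c_v\to(i,j).$$

The total flow is 1. For a fixed terminal, an edge on level 1 lies on one of these paths. Any other edge lies on at most $q$ of them, because $v$ determines all but one letter of $u$. So capacity $\epsilon$ on level 1 and $q\epsilon$ elsewhere is feasible. Levels 1 and 3 each cost $q^{q+1}\epsilon=1/q$. ∎

**LEMMA 4.2.** *In this graph $d_{OPT}\ge1$.*

*Proof.* Let $T$ be a tree. We let its edges pay one unit for each of its terminals. An edge $r\to a_u$ of $T$ pays for the $q$ terminals $(i,u_i)$. For an edge $b_v\to c_v$ of $T$, let $a_u$ be the parent of $b_v$ in $T$. At most one of the terminals $(i,v_i)$ is not already paid for by $r\to a_u$, and $b_v\to c_v$ pays for it. Every terminal of $T$ is now paid for, and no edge has paid more than its weight. ∎

These two lemmas give the lower bound of [13]. The matching upper bound below is not proved there, and we do not know a reference for it. It is in the spirit of the $\sqrt{k}$-type arguments for shallow trees and junction trees [2, 4]. Nothing above depends on it.

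**THEOREM 4.1.** *For every $k$ there is an instance with $k$ terminals and $d_{OPT}\ge\frac12\lfloor\sqrt{k}\rfloor\,z^*>0$. Every instance with $k$ terminals has $d_{OPT}\le2\sqrt{k}\,z^*$. Thus the integrality gap of the unit-flow LP is $\Theta(\sqrt{k})$.*

*Proof.* For the first statement, take the graph above with $q=\lfloor\sqrt{k}\rfloor$. Join each of the other $k-q^2$ terminals to $r$ by its own path of weight 1. Both lemmas still hold, and $z^*>0$ because every path to a terminal has positive weight.

For the second statement, let $\rho=d_{OPT}$ and assume $\rho>0$. View each edge $e$ as a one-way segment of length $w(e)$. For a point $t$ on a segment, let $B(t)$ be the set of terminals at distance at most $\rho/2$ from $t$. If $t$ is reachable from $r$ and $B(t)$ is nonempty, then shortest paths from $r$ to $t$ and from $t$ to $B(t)$ contain a tree that reaches $B(t)$. Hence $\rho|B(t)|\le\mathrm{dist}(r,t)+|B(t)|\rho/2$, that is,

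$$|B(t)|\le 2\,\mathrm{dist}(r,t)/\rho .$$

Define

$$y_i(e)=\frac{w(e)}{2k}+\int_{\{t\in e\,:\ i\in B(t)\}}\frac{dt}{2|B(t)|},$$

so that $\sum_i y_i(e)\le w(e)$. Let $P$ be a path of length $\ell$ from $r$ to a terminal $i$. Then $\ell\ge\rho$, since $P$ is itself a tree. On the last $\rho/2$ of its length we have $i\in B(t)$ and $|B(t)|\le2\ell/\rho$. Therefore

$$\sum_{e\in P}y_i(e)\ge\frac{\ell}{2k}+\frac{\rho^2}{8\ell}\ge\frac{\rho}{2\sqrt{k}} .$$

Multiplying by $f_P$ and summing over all paths, we find that every feasible solution satisfies

$$\sum_e w(e)\,x_e\ge\sum_e\sum_i y_i(e)f_i(e)\ge\frac{\rho}{2\sqrt{k}}. \qquad ∎$$

**Comment:** The example also applies to the LP that sends a full unit of flow to every terminal. For $k=q^2$, multiplying the solution of Lemma 4.1 by $k$ gives a solution of that LP with cost $2\sqrt{k}$. By Lemma 4.2, every tree containing all the terminals has weight at least $k$.
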